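\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Pd}{\R^{q\times q}_{{\rm sym},+}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Rg}{R_{\rm g}}
\newcommand{\sg}{\sigma_{\rm g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Best Geodesically Convex Penalty\\ for High-Dimensional Scatter Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geodesically convex penalties make $M$-estimation of scatter a well-posed problem when observations are scarce. We determine how accurate the resulting estimators can be when the dimension is proportional to the sample size and the eigenvectors are unknown. The smallest limiting Kullback--Leibler loss is given by an antitonic regression of the Ledoit--P\'ech\'e shrinkage factor. The lower bound covers arbitrary geodesically convex penalties, which need not be smooth or orthogonally invariant, and arbitrary differentiable $\rho$-functions, provided that the eigenvalues of the estimate and the weights of the observations stay within a subpolynomial range. The bound is attained by Tyler's $\rho$-function with a penalty selected by leave-one-out cross validation. This requires no moments and no knowledge of the spectrum, and the dimension may exceed the sample size. Finally, we compare the optimum with oracle nonlinear shrinkage. It is strictly worse whenever the positive sample spectrum has a gap. But the ratio of the two losses is bounded by an absolute constant, and this constant is at least three.
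\end{abstract}

\tableofcontents

\section{Introduction}

When the number $q$ of variables is comparable to the number $n$ of observations, an estimator of scatter has to be regularized. When the data have heavy tails, it has to downweight observations as well. Penalized $M$-estimators do both. Their objective functions are usually not convex, but they are geodesically convex (g-convex) if the $\rho$-function and the penalty are chosen appropriately \cite{Wiesel,OT}. D\"umbgen and Tyler \cite{DT} built a general theory of existence, uniqueness and computation on this fact. They also listed several penalties and proposed leave-one-out cross validation for tuning them. Further penalties were introduced in \cite{TY1,TY2}, and \cite{YT} extends the theory to non-smooth ones.

These results give access to a very large class of estimators. They do not say which member should be used, whether cross validation finds it, or how much accuracy is given up by insisting on g-convexity. The available high-dimensional answers concern ridge-type regularization. Couillet and McKay \cite{CM} showed that the usual regularized Tyler estimators behave like linear shrinkage of a sample covariance matrix, and they optimized the one tuning parameter; see \cite{AMMC} for Maronna's estimators. Outside the penalized framework, the best transformation of the sample eigenvalues is the nonlinear one found by Ledoit and P\'ech\'e \cite{LP} and made practical by Ledoit and Wolf \cite{LW}. It is combined with Tyler's iteration in \cite{HNW}.

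We answer the three questions in the regime $q/n \to c \ne 1$. First, Section~\ref{sec:best} gives an explicit number $\Rg$ which bounds from below the loss of all well-conditioned $M$-estimators with a g-convex penalty. The reason for the bound is a monotonicity property. Whatever the penalty and the weights are, the factor by which a sample eigenvalue gets multiplied is asymptotically a non-increasing function of that eigenvalue. Second, we show that the criterion of \cite{DT} selects an asymptotically best penalty from large families. For an explicit family the selected estimator has limiting loss $\Rg$. Third, Section~\ref{sec:price} shows that $\Rg$ is at most an absolute constant times the loss of the Ledoit--P\'ech\'e oracle, uniformly over all spectra and all ratios $c \neq 1$. The example in Section~\ref{sec:example} shows that this constant is at least $3$, and that linear shrinkage admits no such constant.

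Our questions are modelled on work in regression. Optimal convex loss functions were found in \cite{BBEY}, and lower bounds over all convex penalties in \cite{CeM,TYR}. In \cite{FKXS} the best convex loss is obtained from an antitonic projection of the score function, and our formula is a matrix counterpart of that idea. These works rely on the linear structure of regression and do not apply to scatter matrices. Our lower bound comes instead from concentration of the optimal value of the objective function on the orthogonal group.

Section~\ref{sec:background} fixes the model and recalls what we need about random matrices. The proofs are collected in Section~\ref{sec:proofs}, apart from two auxiliary results in Appendix~\ref{sec:aux}.

\section{Background and Notation}
\label{sec:background}

We write $\langle A,B\rangle = \tr(A^\top B)$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. The geodesics in the set $\Pd$ of positive definite matrices are the curves $t \mapsto B\exp(tA)B^\top$ with $B$ nonsingular and $A$ symmetric. One may always take $A$ diagonal. The speed of this curve is $\|A\|$, and $d_g$ denotes the corresponding distance. A function is g-convex if it is convex along all geodesics. For $\kappa \ge 1$ let $\KK(\kappa)$ be the g-convex set of matrices with eigenvalues in $[1/\kappa,\kappa]$.

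A \emph{penalty} is a lower semicontinuous g-convex function $\pi : \Pd \to (-\infty,\infty]$ which is finite somewhere. Tuning parameters and constraints are thus part of $\pi$. The objective function is
\begin{equation}
\label{eq:f}
 f_{\rho,\pi}(\Sigma) := \frac1n \sum_{i=1}^n \rho(x_i^\top\Sigma^{-1}x_i) + \log\det\Sigma + \pi(\Sigma),
\end{equation}
where $\rho$ is differentiable on $(0,\infty)$. We put $\psi(s) := s\rho'(s)$. Tyler's function \cite{Tyler} is $\rho(s) = q\log s$, with $\psi \equiv q$. We call $\Sigma$ \emph{stationary} if $f_{\rho,\pi}(\Sigma) < \infty$ and $f_{\rho,\pi}$ has a nonnegative one-sided derivative along each geodesic starting at $\Sigma$. Local minimizers with finite value are stationary.

For convex $a$, the function $\pi_a(\Sigma) := \tr a(\log\Sigma)$ is g-convex \cite[Theorem~3.1]{TY1}. The special case $\Pi_2(\Sigma) := \|\log\Sigma\|^2$ has second derivative at least $2$ along geodesics of unit speed \cite[Lemma~4.7]{DT}.

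\paragraph{The model.}
Throughout, $n \to \infty$ and $q/n \to c \in (0,\infty)\setminus\{1\}$. The true scatter matrix $\Sigma_o$ has eigenvalues in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges weakly to $H$. We observe
\[
 x_i = r_i z_i, \qquad 1 \le i \le n .
\]
Here the $z_i$ are independent with law $\mathcal N_q(0,\Sigma_o)$, and $(r_1,\dots,r_n)$ is an arbitrary vector of positive random variables, independent of $\Sigma_o$ and the $z_i$. With Tyler's function only the directions $x_i/\|x_i\|$ matter. In that case our results hold for all centered elliptical distributions without an atom at $0$.

Since the scale of $\Sigma_o$ is not identified, we use the loss
\[
 \ell(\Sigma) := \log\bigl(q^{-1}\tr(\Sigma^{-1}\Sigma_o)\bigr) - q^{-1}\log\det(\Sigma^{-1}\Sigma_o).
\]
It equals $2/q$ times the minimum over $\lambda > 0$ of the Kullback--Leibler divergence $\mathrm{KL}\bigl(\mathcal N_q(0,\Sigma_o)\,\|\,\mathcal N_q(0,\lambda\Sigma)\bigr)$.

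\paragraph{The sample spectrum.}
Let $S := n^{-1}\sum_i z_iz_i^\top$; in general this matrix is not observed. Let $d_1 < \dots < d_p$ be its positive eigenvalues, $p := \min(n,q)$, with unit eigenvectors $u_1,\dots,u_p$. The following facts are standard \cite{Silverstein,SC,BS}. With probability tending to one, all $d_j$ lie in a fixed compact subset of $(0,\infty)$. The spectral distribution of $S$ converges to a compactly supported law $F$ with $F(\{0\}) = (1-1/c)^+$. For $\im z > 0$ define
\[
 g(z) := c\int \frac{x}{z-x}\,F(dx), \qquad \zeta(z) := 1 + g(z), \qquad \omega(z) := \frac{z}{\zeta(z)} .
\]
The function $g$ extends continuously to $\R\setminus\{0\}$, and $F$ has density $-\im g(x)/(\pi c x)$ on $(0,\infty)$. We call $\BB := \{x > 0 : \im g(x) < 0\}$ the \emph{bulk} and put $x_- := \inf\BB > 0$. The Mar\v{c}enko--Pastur equation reads
\begin{equation}
\label{eq:MP}
 g = c\int\frac{t}{\omega-t}\,H(dt), \qquad\text{that is,}\qquad
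 z = \omega + c\int t\,H(dt) + c\int\frac{t^2}{\omega-t}\,H(dt).
\end{equation}
By continuity it holds on $\BB$ and at real points where $\omega < 0$. Taking imaginary parts gives
\begin{equation}
\label{eq:bulk}
 c\int\frac{t^2}{|\omega(x)-t|^2}\,H(dt) = 1, \qquad
 c\int\frac{t}{|\omega(x)-t|^2}\,H(dt) = \frac{x}{|\omega(x)|^2} \qquad (x \in \BB).
\end{equation}
If $c > 1$, then $\omega(z) \to -\beta_0$ as $z \to 0$, where $\beta_0 > 0$ solves $c\int t/(t+\beta_0)\,H(dt) = 1$.

\paragraph{Oracle shrinkage.}
Let
\[
 \sigma_*(x) := \frac{x}{|\zeta(x)|^2} = \frac{|\omega(x)|^2}{x} \quad (x \in \BB), \qquad
 \sigma_*(0) := \frac{\beta_0}{c-1} \quad (\text{if } c > 1).
\]
Ledoit and P\'ech\'e \cite[Theorem~1.4]{LP} proved that for continuous $\phi$,
\begin{equation}
\label{eq:LP}
 q^{-1}\tr\bigl(\phi(S)\Sigma_o\bigr) \to_p \int\phi\,\sigma_*\,dF .
\end{equation}
For a continuous function $\sigma : [0,\infty) \to (0,\infty)$ it follows that
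\[
 \ell(\sigma(S)) \to_p R(\sigma) := \log\int\frac{\sigma_*}{\sigma}\,dF + \int\log\sigma\,dF - \int\log t\,H(dt).
\]
With $\Delta(y) := y - 1 - \log y \geq 0$ and $R_* := R(\sigma_*)$ one has
\begin{equation}
\label{eq:excess}
 R(\sigma) = R_* + \min_{\lambda > 0}\int\Delta(\lambda\sigma_*/\sigma)\,dF .
\end{equation}
Thus $R_*$ is the limiting loss of the best transformation of the eigenvalues of $S$, chosen with knowledge of $H$.

\section{The Best Geodesically Convex Penalty}
\label{sec:best}

\subsection{An antitonic regression}

The oracle multiplies an eigenvalue $x \in \BB$ by the factor $h(x) := |\zeta(x)|^{-2}$. Let $h^\downarrow$ be the projection of $h$ in $L^2(\BB,F)$ onto the cone of non-increasing functions. Define
\[
 \sg(x) := x\,h^\downarrow(x) \quad (x \in \BB), \qquad \sg(0) := \sigma_*(0) \quad (\text{if } c>1),
\]
and
\begin{equation}
\label{eq:Rg}
 \Rg := \int\log\sg\,dF - \int\log t\,H(dt).
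\end{equation}

\begin{Lemma}
\label{lem:opt}
\textbf{(a)} $R(\sg) = \Rg$, and
\[
 \Rg - R_* = \min_\phi \int_\BB \Delta(\phi h)\,dF ,
\]
where $\phi$ ranges over the non-decreasing functions on $\BB$ which are bounded away from $0$ and $\infty$.

\noindent
\textbf{(b)} There is a convex Lipschitz function $a_{\rm g} : \R \to \R$ such that $\theta \mapsto xe^{-\theta} + \theta + a_{\rm g}(\theta)$ has a unique minimizer for every $x \ge 0$, and this minimizer is $\log\sg(x)$ for $F$-almost all $x$.
\end{Lemma}

The function in (b) is obtained by integrating the relation
\[
 a_{\rm g}'(\log\sg(x)) = x/\sg(x) - 1 ,
\]
read in the sense of subgradients. For Gaussian data and $\rho(s) = s$, minimizing \eqref{eq:f} with penalty $\pi_{a_{\rm g}}$ reduces to the scalar problems in (b), one for each eigenvalue of $S$ \cite[Theorem~5.1]{TY1}. So this estimator has limiting loss $\Rg$.

\subsection{A lower bound for all penalties}

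A penalty which happens to encode the eigenvectors of $\Sigma_o$ can have loss zero. A bound for all penalties must therefore treat the eigenvectors as unknown, and we do so by rotating them at random. For orthogonally equivariant estimators this does not change the law of the loss. From now on, $\kappa_n \ge 1$ is any sequence with $\log\kappa_n = o(\log n)$.

\begin{Theorem}[Lower bound]
\label{thm:lower}
Let $\Sigma_o = O\Lambda O^\top$ with $\Lambda$ nonrandom and $O$ uniformly distributed on the orthogonal group. Let $\PP_n$ be a nonrandom set of penalties with $\log\#\PP_n \le n^{3/2}$, and let $\Sh$ be any estimator. Let $E_n$ be the event that
\begin{itemize}
\item[(i)] $\Sh$ is stationary for $f_{\rho,\pi}$ for some $\pi \in \PP_n$, and
\item[(ii)] the eigenvalues of $\Sh$ and the numbers $\psi(x_i^\top\Sh^{-1}x_i)/q$, $1 \le i \le n$, lie in $[1/\kappa_n,\kappa_n]$.
\end{itemize}
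Then $\Pr\bigl(E_n \text{ and } \ell(\Sh) \le \Rg - \epsilon\bigr) \to 0$ for every $\epsilon > 0$.
\end{Theorem}

The penalties need not be invariant, smooth, coercive or strictly g-convex, and any rule may be used to select one of them from the data. The function $\rho$ may depend on $n$ and on the data, and it need not be g-convex. For Tyler's function, (ii) only concerns the eigenvalues of $\Sh$. For $\rho(s) = s$, its second part follows from the first with probability tending to one, after enlarging $\kappa_n$, if $\max_i|\log r_i| = o(\log n)$.

\subsection{Attaining the bound by cross validation}

Now let $\rho$ be Tyler's function. Denote the minimizer of \eqref{eq:f} by $\Sh_\pi$, and let $\Sh_{\pi,(i)}$ be the minimizer when the average in \eqref{eq:f} is taken over the $n-1$ observations other than $x_i$. The criterion of \cite[Section~4.3]{DT} is
\[
 \mathrm{CV}(\pi) := \sum_{i=1}^n\bigl\{q\log(x_i^\top\Sh_{\pi,(i)}^{-1}x_i) + \log\det\Sh_{\pi,(i)}\bigr\} .
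\]
We use it to select the whole penalty. Let $\hat\pi$ minimize $\mathrm{CV}$ over $\PP_n$, ties being broken according to a fixed ordering.

\begin{Theorem}[Oracle property]
\label{thm:CV}
Suppose that $\log\#\PP_n \le n^{1/2}$, and that each $\pi \in \PP_n$ is infinite outside $\KK(\kappa_n)$ and has the property that $\pi - \Pi_2/\kappa_n$ is g-convex. Then all the minimizers above exist and are unique, and
\[
 \ell(\Sh_{\hat\pi}) = \min_{\pi\in\PP_n}\ell(\Sh_\pi) + o_p(1).
\]
\end{Theorem}

Here is a family which does not depend on $H$ or $c$. Take integers $N = N_n \to \infty$ with $N \le \log n$. Let $\PP_n^\circ$ consist of all penalties $\pi_a$ with
\[
 a(\theta) = \begin{cases}
 \theta^2/N + \max_{1\le l\le N}(\alpha_l\theta + \alpha_l') & \text{if } |\theta| \le M,\\
 \infty & \text{if } |\theta| > M,
 \end{cases}
\]
where $M \le \log N$ is a positive integer and $\alpha_l,\alpha_l' \in [-N,N]$ are multiples of $1/N$. Theorem~\ref{thm:CV} applies with $\kappa_n = N$, since $\log\#\PP_n^\circ = O(N\log N)$. For $N = \lfloor\sqrt{\log n}\rfloor$ the family has only $n^{o(1)}$ members.

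\begin{Theorem}[Attainment]
\label{thm:attain}
For $\PP_n = \PP_n^\circ$ and every sequence $\Sigma_o$ as in Section~\ref{sec:background},
\[
 \ell(\Sh_{\hat\pi}) \to_p \Rg .
\]
\end{Theorem}

So $\Rg$ is the exact optimum, and a single procedure reaches it for all spectra and all radial distributions. In particular, within the scope of Theorem~\ref{thm:lower} no other $\rho$-function improves on Tyler's, even if the data are known to be Gaussian.

\section{The Price of Geodesic Convexity}
\label{sec:price}

The factor $h$ can be far from monotone. It jumps upward across every gap in the bulk, and there may be arbitrarily many gaps. Nevertheless, replacing it by $h^\downarrow$ changes the loss by a bounded factor only.

\begin{Theorem}
\label{thm:price}
\textbf{(a)} $\Rg = R_*$ if and only if $|\zeta|$ is non-decreasing on $\BB$. If the closure of $\BB$ is not an interval, then $\Rg > R_*$.

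\noindent
\textbf{(b)} There is an absolute constant $C_o$ such that
\[
 R_* \le \Rg \le C_o R_*
\]
for all $c \ne 1$ and all $H$ with compact support in $(0,\infty)$.
\end{Theorem}

The constant does not depend on the condition number or on the distance of $c$ from $1$. Part (b) rests on two facts about the function
\begin{equation}
\label{eq:chi}
 \chi(x) := \frac{c - |g(x)|^2}{|\zeta(x)|\max(1,|\zeta(x)|)} \ \ge 0 \qquad (x \in \BB).
\end{equation}
Its integral is at most twice the oracle's loss, and it controls pointwise how badly $|\zeta|$ can fail to be monotone.

\begin{Lemma}
\label{lem:integral}
$\int_\BB\chi\,dF \le 2R_*$.
\end{Lemma}

\begin{Lemma}
\label{lem:twopoint}
There is an absolute constant $C$ such that for all $x' \le x$ in $\BB$,
\[
 \frac{|\zeta(x')|}{|\zeta(x)|} \le \bigl(1 + C\sqrt{\chi(x)}\bigr)\bigl(1 + C\sqrt{\chi(x')}\bigr).
\]
\end{Lemma}

\begin{Remark}
We have not determined the smallest possible $C_o$; the next section shows that $C_o \ge 3$. Nor do we treat $c = 1$, an unknown center, or estimators which violate condition (ii) of Theorem~\ref{thm:lower}.
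\end{Remark}

\section{An Example}
\label{sec:example}

Let $c < 1$ and $H = (1-\epsilon)\delta_1 + \epsilon\delta_T$ with $T \to \infty$. Write $\mathrm{MP}(c)$ for the Mar\v{c}enko--Pastur law on $[(1-\sqrt c)^2,(1+\sqrt c)^2]$, and put $c' := c(1-\epsilon)/(1-c\epsilon)$. For bounded $\omega$, equations \eqref{eq:MP} and \eqref{eq:bulk} become, in the limit,
\[
 \zeta = (1-c\epsilon)\Bigl(1 + \frac{c'}{\omega-1}\Bigr), \qquad |\omega-1|^2 = c' .
\]
For $\omega = T\tilde\omega$ they become $\zeta = 1 + c\epsilon/(\tilde\omega-1)$ and $|\tilde\omega-1|^2 = c\epsilon$. These are rescaled versions of the equations for a scalar population matrix. Hence the bulk has a lower part of mass $1-\epsilon$ and an upper part of mass $\epsilon$. On the lower part, $\sigma_* \to 1/(1-c\epsilon)$, and $|\zeta|^2/(1-c\epsilon)^2$ runs through the quantiles of $\mathrm{MP}(c')$. On the upper part, $\sigma_*/T \to 1$, and $|\zeta|^2$ runs through the quantiles of $\mathrm{MP}(c\epsilon)$. In particular $R_* \to -(1-\epsilon)\log(1-c\epsilon)$.

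Now let $\epsilon \to 0$, so that $R_* \sim c\epsilon$. The function $|\zeta|^2$ rises to about $(1+\sqrt c)^2$ on the lower part and drops to about $1$ on the upper part. If the integral in Lemma~\ref{lem:opt}(a) is to be $O(\epsilon)$, then $\phi$ must reach $(1+\sqrt c)^2 - o(1)$ on the lower part and stay above that level afterwards. The running maximum of $|\zeta|^2$ does exactly this. Therefore
\[
 \frac{\Rg}{R_*} \to 1 + \frac{\Delta\bigl((1+\sqrt c)^2\bigr)}{c},
\]
and the right side tends to $3$ as $c \to 0$.

For comparison, consider linear shrinkage $\sigma(x) = x + \alpha$, to which the ridge-type Tyler estimators are equivalent up to scale \cite{CM}. For the integral in \eqref{eq:excess} to be $O(\epsilon)$, the ratio $\lambda\sigma_*/\sigma$ must tend to $1$ in measure on the lower part. This forces $\alpha \to \infty$ and $\lambda/\alpha \to 1$. But then the ratio tends to infinity on the upper part. So $\inf_\alpha R(\sigma)/R_* \to \infty$. Optimizing the penalty can thus improve on an optimally tuned ridge by an arbitrarily large factor.

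\section{Proofs}
\label{sec:proofs}

We use the following properties of antitonic regression \cite{RWD}, for functions and for vectors. The projection $h^\downarrow$ is the slope of the least concave majorant of the primitive of $h$, taken in the quantile scale. Its values lie between $\inf h$ and $\sup h$. Moreover,
\begin{equation}
\label{eq:iso}
 \int_\BB\phi h\,dF \ge \int_\BB\phi h^\downarrow dF \quad\text{for bounded non-decreasing } \phi,
\end{equation}
with equality if $\phi$ is a function of $h^\downarrow$. By Lemma~\ref{lem:bulk}, $h$ is bounded away from $0$ and $\infty$.

\subsection{Proofs for Section~\ref{sec:best}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:opt}]
Equality in \eqref{eq:iso} for $\phi = 1/h^\downarrow$ gives $\int\sigma_*/\sg\,dF = 1$, so $R(\sg) = \Rg$. By \eqref{eq:iso} and $\Delta(\phi h^\downarrow) \ge 0$,
\[
 \int_\BB\Delta(\phi h)\,dF \ge \int_\BB\log(h^\downarrow/h)\,dF = \Rg - R_* ,
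\]
with equality for $\phi = 1/h^\downarrow$. This proves (a).

For (b) we first show that $\sg$ is non-decreasing on a set $\mathcal X$ of full $F$-measure. Regard $x$, $\sigma_*$, $h$ and $h^\downarrow$ as functions of the quantile $u \in (0,F(\BB))$. The first two are non-decreasing by Lemma~\ref{lem:bulk}, so $h = \sigma_*/x$ has one-sided limits. Call $v$ a contact point if the primitive of $h$ touches its least concave majorant at $v$. At such a point, $h^\downarrow(v-) \le h(v-)$ and $h^\downarrow(v+) \ge h(v+)$.

Let $u < u'$ be continuity points of $x$ and $h^\downarrow$. If $[u,u']$ contains no contact point, then $h^\downarrow(u) = h^\downarrow(u')$, and $\sg(u) \le \sg(u')$ is clear. Otherwise let $v \le v'$ be the first and last contact points in $[u,u']$. Then
\[
 \sg(u) \le x(v-)h^\downarrow(v-) \le \sigma_*(v-) \le \sigma_*(v'+) \le x(v'+)h^\downarrow(v'+) \le \sg(u').
\]
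The quantile $0$ is a contact point, so the last two inequalities also show that $\sg(u') \ge \inf_\BB\sigma_*$ for every such $u'$. If $c > 1$, this infimum is at least the value of $\sigma_*$ at the eigenvalue $0$. This proves the monotonicity.

The function $\phi_{\rm g}(x) := x/\sg(x)$ is non-decreasing on $\mathcal X$ as well. Put $\theta_0 := \inf_{\mathcal X}\log\sg$. Let $b$ be a primitive of the non-decreasing function which equals $-1$ for $\theta < \theta_0$ and
\[
 \inf\{\phi_{\rm g}(x) : x \in \mathcal X\cap\BB,\ \log\sg(x) > \theta\} \quad\text{for } \theta \ge \theta_0 ,
\]
where $\inf\emptyset := \sup\phi_{\rm g}$. For every $x \in \mathcal X$, the number $\phi_{\rm g}(x)$ is a subgradient of $b$ at $\log\sg(x)$. Hence $\log\sg(x)$ minimizes $xe^{-\theta} + b(\theta)$. The slopes of $b$ to the right of $\theta_0$ are bounded away from zero. So a minimizer exists for all $x \ge 0$, and it is unique for $x = 0$. For $x > 0$ it is unique by strict convexity. Take $a_{\rm g}(\theta) := b(\theta) - \theta$.
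\end{proof}

The next proof uses concentration of measure on the special orthogonal group \cite[Chapter~5]{Meckes}. Let $O$ be a uniform orthogonal $m\times m$ matrix, and let $\Psi$ be $L$-Lipschitz in Frobenius norm. Suppose that $\Psi$ is invariant under left or right multiplication by some fixed reflection, so that it has the same law on both components of the group. Then, with an absolute constant $c_1 > 0$,
\begin{equation}
\label{eq:conc}
 \Pr\bigl(|\Psi(O) - \Ex\Psi(O)| > y\bigr) \le 2\exp(-c_1my^2/L^2).
\end{equation}
We also recall that an $L$-Lipschitz real function induces an $L$-Lipschitz map on symmetric matrices in Frobenius norm.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
We may assume $\kappa_n \to \infty$. We work on the event, of probability tending to one, that all $d_j$ and all $\|z_i\|^2/q$ lie in a fixed compact subset of $(0,\infty)$. Put $\kappa := \kappa_n^3$. We write $O^*(y)$ for a quantity bounded by a fixed power of $\kappa$ times $y$; this is at most $n^{o(1)}y$.

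\medskip\noindent
\emph{Step 1: Reduction to a weighted Gaussian problem.}
On $E_n$ the weights
\[
 w_i := r_i^2\rho'(x_i^\top\Sh^{-1}x_i) = \frac{\psi(x_i^\top\Sh^{-1}x_i)}{z_i^\top\Sh^{-1}z_i}
\]
lie in $[1/\kappa,\kappa]$ for large $n$. Let $S_w := n^{-1}\sum_iw_iz_iz_i^\top$. The g-convex function $\tr(\Sigma^{-1}S_w) + \log\det\Sigma + \pi(\Sigma)$ has the same directional derivatives at $\Sh$ as $f_{\rho,\pi}$, so $\Sh$ minimizes it. In particular $\Sh$ attains the minimum in $V_\pi(S_w)$, where for symmetric $M$,
\[
 V_\pi(M) := \min_{\Sigma\in\KK(\kappa)}\bigl\{\tr(\Sigma^{-1}M) + \log\det\Sigma + \pi(\Sigma)\bigr\}.
\]
Penalties which are infinite on all of $\KK(\kappa)$ may be discarded. From here on we treat $w$ as a free parameter in $[1/\kappa,\kappa]^n$, and all bounds will be uniform in $w$.

Write the singular value decomposition as $n^{-1/2}[z_1,\dots,z_n] = UD^{1/2}Q^\top$, with $D = \diag(d_1,\dots,d_p)$ and independent random signs for the pairs of singular vectors. Since $\Sigma_o$ is randomly rotated, the law of the data matrix is orthogonally invariant on both sides. So $U$, $D$ and $Q$ are independent, and $U$ and $Q$ are distributed as the first $p$ columns of uniform orthogonal matrices of orders $q$ and $n$. We have
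\[
 S_w = UA_wU^\top, \qquad A_w := D^{1/2}B_wD^{1/2}, \qquad B_w := Q^\top\diag(w)Q .
\]
Define
\[
 k_j := u_j^\top\Sh^{-1}u_j, \qquad m_j := d_jk_j \qquad (1 \le j \le p).
\]
In Steps 2--4 we show that the vector $m$ is close to a non-decreasing one.

\medskip\noindent
\emph{Step 2: The averaged value function.}
As a minimum of affine functions, $V_\pi$ is concave. It is also non-decreasing in the Loewner order and $\kappa$-Lipschitz in trace norm. Moreover, $A \mapsto V_\pi(UAU^\top)$ is g-convex on the positive definite $p\times p$ matrices. Indeed, along geodesics $\Sigma_t^{-1} = M_1\diag(e^{t\alpha})M_1^\top$ and $A_t = M_2\diag(e^{t\alpha'})M_2^\top$, the function
\[
 \tr(\Sigma_t^{-1}UA_tU^\top) = \sum_{i,j}e^{t(\alpha_i+\alpha_j')}(M_1^\top UM_2)_{ij}^2
\]
is convex in $t$. Minimizing a jointly g-convex function over $\Sigma \in \KK(\kappa)$ preserves g-convexity in $A$.

The average $\bar V_\pi(A) := \Ex_UV_\pi(UAU^\top)$ inherits these four properties and is orthogonally invariant. If $A \pm E$ are positive definite, their geodesic midpoint is $A^{1/2}(I - \tilde E^2)^{1/2}A^{1/2}$ with $\tilde E := A^{-1/2}EA^{-1/2}$. This matrix is at least $A - EA^{-1}E$. Hence
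\[
 \bar V_\pi(A+E) + \bar V_\pi(A-E) - 2\bar V_\pi(A) \ge -2\kappa\tr(EA^{-1}E).
\]
Together with concavity, this shows that $\bar V_\pi$ is differentiable and that
\begin{equation}
\label{eq:smooth}
 \bar V_\pi(A) - \bar V_\pi(A-E) \le \langle\nabla\bar V_\pi(A),E\rangle + 2\kappa\tr(EA^{-1}E).
\end{equation}

By invariance, $\nabla\bar V_\pi(A) = \bar k(A)$ for a function $\bar k$ from the spectrum of $A$ to $[0,\kappa]$, which depends on $A$ and $\pi$. Since $\bar V_\pi$ is a symmetric concave function of the eigenvalues, $\bar k(y)$ is non-increasing. Since it is a symmetric convex function of their logarithms, $\phi(y) := y\bar k(y)$ is non-decreasing. For eigenvalues $y < y'$ we get $0 \le \phi(y') - \phi(y) \le \bar k(y)(y'-y)$. So $\phi$ extends to a member of the class $\Phi$ of non-decreasing, $\kappa$-Lipschitz functions on $[0,\infty)$ which vanish at $0$. The identity $M^\top\bar k(MM^\top)M = \phi(M^\top M)$, with $M = D^{1/2}B_w^{1/2}$, now yields
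\begin{equation}
\label{eq:N}
 D^{1/2}\,\nabla\bar V_\pi(A_w)\,D^{1/2} = N_{w,\phi} := B_w^{-1/2}\phi\bigl(B_w^{1/2}DB_w^{1/2}\bigr)B_w^{-1/2}
\end{equation}
for some $\phi \in \Phi$.

\medskip\noindent
\emph{Step 3: Removing the orientation of the penalty.}
Let $t := n^{-1/8}$, and for $e \in [-1,1]^p$ let $E_e := tD^{1/2}\diag(e)D^{1/2}$. For large $n$ the matrices $A_w \pm E_e$ are positive definite. With probability tending to one,
\begin{equation}
\label{eq:unif1}
 \sup_{\pi,w,e}\bigl|V_\pi\bigl(U(A_w - E_e)U^\top\bigr) - \bar V_\pi(A_w - E_e)\bigr| = O^*(n^{3/4}).
\end{equation}
To see this, condition on $(D,Q)$. For fixed $(\pi,w,e)$, the first term is an $O^*(\sqrt n)$-Lipschitz function of $U$. It is unchanged if $U$ is multiplied on the right by the reflection along an eigenvector of $A_w - E_e$. So \eqref{eq:conc} applies. Rounding the coordinates of $(w,e)$ to a grid of mesh $1/n$ changes both terms by $O^*(1)$. The grid has $\exp(O(n\log n))$ points, and a union bound over the grid and over $\PP_n$ gives \eqref{eq:unif1}.

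Inserting $\Sh$ into the definition of $V_\pi$ shows that
\[
 V_\pi\bigl(U(A_w-E_e)U^\top\bigr) \le V_\pi(UA_wU^\top) - t\langle m,e\rangle .
\]
We combine this with \eqref{eq:unif1}, \eqref{eq:smooth} and \eqref{eq:N}. As $\tr(E_eA_w^{-1}E_e) = O^*(t^2n)$, we obtain on $E_n$, with probability tending to one and for all $e \in [-1,1]^p$,
\begin{equation}
\label{eq:mN}
 \langle m,e\rangle \le \langle N_{w,\phi},\diag(e)\rangle + O^*(n^{7/8}).
\end{equation}

\medskip\noindent
\emph{Step 4: Removing the weights.}
Fix $D$, $w$ and $\phi \in \Phi$. We claim that the diagonal of $\bar N_{w,\phi} := \Ex_QN_{w,\phi}$ is non-decreasing. For $j < l$ let $D'$ be $D$ with $d_j$ and $d_l$ exchanged, and define $N'$ as in \eqref{eq:N} with $D'$ in place of $D$. Let $(y_i,v_i)$ and $(y_k',v_k')$ be the eigenpairs of $Y := B_w^{1/2}DB_w^{1/2}$ and $Y' := B_w^{1/2}D'B_w^{1/2}$. Then
\begin{align*}
 \langle N_{w,\phi} - N', D^{-1} - D'^{-1}\rangle
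 &= \langle\phi(Y) - \phi(Y'), Y^{-1} - Y'^{-1}\rangle\\
 &= \sum_{i,k}(v_i^\top v_k')^2\bigl(\phi(y_i) - \phi(y_k')\bigr)\bigl(1/y_i - 1/y_k'\bigr) \le 0 .
\end{align*}
The law of $B_w$ is invariant under permutations of the coordinates. So $\Ex_QN'$ is $\bar N_{w,\phi}$ with the indices $j$ and $l$ exchanged. Taking expectations gives
\[
 2(1/d_j - 1/d_l)\bigl((\bar N_{w,\phi})_{jj} - (\bar N_{w,\phi})_{ll}\bigr) \le 0,
\]
which is the claim.

The eigenvalues of $B_w$ lie in $[1/\kappa,\kappa]$. Therefore $Q \mapsto \langle N_{w,\phi},\diag(e)\rangle$ is $O^*(\sqrt n)$-Lipschitz. It is also unchanged by a sign change of the first row of $Q$. On the relevant interval, of length $O(\kappa)$, the class $\Phi$ has an $n^{-1/4}$-net in supremum norm with $\exp(O^*(n^{1/4}))$ elements. As in Step~3, we conclude from \eqref{eq:conc} that with probability tending to one,
\begin{equation}
\label{eq:unif2}
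 \sup_{w,\phi,e}\bigl|\langle N_{w,\phi} - \bar N_{w,\phi},\diag(e)\rangle\bigr| = O^*(n^{3/4}).
\end{equation}

Let $\tilde m$ be the Euclidean projection of $m$ onto the cone of non-decreasing vectors, and choose $e := (m - \tilde m)/\max_jm_j$. This vector lies in $[-1,1]^p$ and has a nonpositive inner product with every non-decreasing vector. Also, $\langle m, m - \tilde m\rangle = \|m - \tilde m\|^2$. So the claim, \eqref{eq:mN} and \eqref{eq:unif2} give
\begin{equation}
\label{eq:mono}
 \|m - \tilde m\|^2 = O^*(n^{7/8}).
\end{equation}

\medskip\noindent
\emph{Step 5: The loss.}
Let $\tau_j := u_j^\top\Sigma_ou_j$. If $q > p$, let $\tau_0$ and $k_0$ be the mean eigenvalues of the compressions of $\Sigma_o$ and $\Sh^{-1}$ to the kernel of $S$. Given all $z_i$ and $r_i$, the law of $\Sigma_o$ has a density proportional to $\exp(-n\tr(\Sigma_o^{-1}S)/2)$ with respect to its unconditional law. It is thus invariant under conjugation by the group of orthogonal matrices commuting with $S$. This group consists of the sign changes of $u_1,\dots,u_p$ and the orthogonal maps of the kernel, and it leaves all $\tau_j$ unchanged.

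For a uniform element $W$ of this group, $\tr(\Sh^{-1}W\Sigma_oW^\top)$ has mean $\sum_{j=1}^pk_j\tau_j + (q-p)k_0\tau_0$. If $\Sh \in \KK(\kappa)$, its variance is $O^*(n)$. This follows from orthogonality of the products of signs for the terms which involve a sign, and from \eqref{eq:conc} for the kernel block. Consequently, on $E_n$ and with probability tending to one,
\[
 \Bigl|\tr(\Sh^{-1}\Sigma_o) - \sum_{j=1}^pk_j\tau_j - (q-p)k_0\tau_0\Bigr| \le n^{3/4}.
\]
Hadamard's inequality and concavity of the logarithm give
\[
 \log\det\Sh^{-1} \le \sum_{j=1}^p\log k_j + (q-p)\log k_0 .
\]
The numbers $k_j$, $m_j$, $\tilde m_j$ and their reciprocals are $O^*(1)$. By \eqref{eq:mono} we may therefore replace $m_j$ by $\tilde m_j$, at a cost of $O^*(n^{-1/16}) = o(1)$. With $h_j := \tau_j/d_j$ this gives
\begin{align*}
 \ell(\Sh) + o(1) \ge{}& \log\Bigl(\frac1q\sum_{j=1}^p\tilde m_jh_j + \frac{q-p}{q}k_0\tau_0\Bigr)\\
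 &- \frac1q\sum_{j=1}^p\log\frac{\tilde m_j}{d_j} - \frac{q-p}{q}\log k_0 - \frac1q\log\det\Sigma_o .
\end{align*}
By the vector form of \eqref{eq:iso}, replacing $(h_j)$ by its antitonic regression $(h_j^\downarrow)$ can only decrease the right side. Jensen's inequality then eliminates $\tilde m$ and $k_0$:
\[
 \ell(\Sh) + o(1) \ge \frac1q\sum_{j=1}^p\log(d_jh_j^\downarrow) + \frac{q-p}{q}\log\tau_0 - \frac1q\log\det\Sigma_o .
\]

It remains to identify the limit. By \eqref{eq:LP}, $\tau_0 \to_p \sigma_*(0)$ if $c > 1$. Since $F$ has no atoms in $(0,\infty)$, \eqref{eq:LP} also shows that the normalized partial sums of $(h_j)$ converge uniformly in probability to the primitive of $h$ in the quantile scale. The same then holds for the least concave majorants. Their slopes are bounded away from $0$ and $\infty$, and so they converge in $L^1$. Hence the right side of the last display tends to $\Rg$ in probability.
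\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:CV}]
Write $\kappa = \kappa_n$. The objective functions are lower semicontinuous and strictly g-convex, and they are infinite outside a compact set. So they have unique minimizers. We use the stability argument of \cite{BE}. Let $f$ and $f_{(i)}$ be the objective functions with and without $x_i$. Strong g-convexity gives $f(\Sigma) \ge f(\Sh_\pi) + d_g(\Sigma,\Sh_\pi)^2/\kappa$, and likewise for $f_{(i)}$. The function $\log(x^\top\Sigma^{-1}x)$ is $1$-Lipschitz with respect to $d_g$, so $f$ and $f_{(i)}$ differ by a $(2q/n)$-Lipschitz function. Adding the two inequalities yields
\[
 d_g(\Sh_\pi,\Sh_{\pi,(i)}) \le \kappa q/n .
\]
In the coordinates $A \mapsto \Sigma^{1/2}\exp(A)\Sigma^{1/2}$, the gradient of $\ell$ is $I/q - M/\tr M$ with $M = \Sigma^{-1/2}\Sigma_o\Sigma^{-1/2}$. Hence
\begin{equation}
\label{eq:lip}
 \ell \text{ is } O(\kappa^2/\sqrt q)\text{-Lipschitz on } \KK(\kappa) \text{ with respect to } d_g ,
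\end{equation}
and $\ell(\Sh_{\pi,(i)}) - \ell(\Sh_\pi) \to 0$ uniformly in $i$ and $\pi$.

The matrix $\Sh_{\pi,(i)}$ is independent of $z_i$. By Bernstein's inequality, the ratio
\[
 \xi_{\pi,i} := z_i^\top\Sh_{\pi,(i)}^{-1}z_i\big/\tr(\Sh_{\pi,(i)}^{-1}\Sigma_o)
\]
differs from $1$ by more than $\eta \in (0,1)$ with probability at most $2\exp(-c_2\eta^2q/\kappa^4)$, where $c_2 > 0$ is fixed. A union bound shows that $\xi_{\pi,i} \to_p 1$ uniformly in $i$ and $\pi$. Up to a term which does not depend on $\pi$,
\[
 \frac{\mathrm{CV}(\pi)}{nq} = \frac1n\sum_{i=1}^n\bigl\{\ell(\Sh_{\pi,(i)}) + \log\xi_{\pi,i}\bigr\} = \ell(\Sh_\pi) + o_p(1),
\]
uniformly in $\pi \in \PP_n$. This implies the assertion.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:attain}]
The estimator is orthogonally equivariant and satisfies (i) and (ii) of Theorem~\ref{thm:lower}. So $\ell(\Sh_{\hat\pi}) \ge \Rg - o_p(1)$. By Theorem~\ref{thm:CV} it suffices to find, for each $\eta > 0$, penalties $\pi_n \in \PP_n^\circ$ with $\ell(\Sh_{\pi_n}) \le \Rg + \eta + o_p(1)$.

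Mollify $b(\theta) = \theta + a_{\rm g}(\theta)$ at scale $\delta$ and add $\delta\theta^2$. This gives a smooth, strongly convex function $b_\circ$. For $x \ge 0$ let $\log\sigma_\circ(x)$ minimize $xe^{-\theta} + b_\circ(\theta)$. The function $\sigma_\circ$ is continuous and non-decreasing. By Lemma~\ref{lem:opt}(b), $\log\sigma_\circ \to \log\sg$ boundedly and $F$-almost everywhere as $\delta \to 0$. Fix $\delta$ such that $R(\sigma_\circ) \le \Rg + \eta$. Replacing $b_\circ(\theta)$ by $\lambda b_\circ(\theta + \log\lambda)$ replaces $\sigma_\circ$ by $\sigma_\circ/\lambda$ and does not change $R(\sigma_\circ)$. We may thus assume that
\[
 \int\frac{x}{\sigma_\circ(x)}\,F(dx) = 1 .
\]

Put $a_\circ(\theta) := b_\circ(\theta) - \theta$, and let $f_\circ$ be the objective function with Tyler's $\rho$ and penalty $\pi_{a_\circ}$. We show that $\Sigma_\circ := \sigma_\circ(S)$ is nearly stationary. Let $y_i := \Sigma_\circ^{-1/2}z_i$. Since $b_\circ'(\log\sigma_\circ(x)) = x/\sigma_\circ(x)$, we have $b_\circ'(\log\Sigma_\circ) = n^{-1}\sum_iy_iy_i^\top$. The gradient of $A \mapsto f_\circ(\Sigma_\circ^{1/2}\exp(A)\Sigma_\circ^{1/2})$ at $0$ is therefore
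\[
 G_\circ = \frac1n\sum_{i=1}^n\Bigl(1 - \frac{q}{\|y_i\|^2}\Bigr)y_iy_i^\top .
\]
In terms of the singular value decomposition, $\|y_i\|^2 = n\sum_jQ_{ij}^2\,d_j/\sigma_\circ(d_j)$. Also for nonrandom $\Sigma_o$, each row of $Q$ is independent of $D$ and distributed as the first $p$ coordinates of a uniform unit vector in $\R^n$. Concentration on the sphere and our normalization give $\max_i\bigl|\|y_i\|^2/q - 1\bigr| \to_p 0$. The matrix $n^{-1}\sum_iy_iy_i^\top$ has operator norm $O_p(1)$, so $\|G_\circ\| = o_p(\sqrt q)$.

Fix an integer $M$ such that $\Sigma_\circ \in \KK(e^M)$ with probability tending to one. By rounding the coefficients of tangents to $a_\circ$, we find $\pi_n = \pi_{a_n} \in \PP_n^\circ$ with this $M$ such that $a_n \to a_\circ$ uniformly on $[-M,M]$. Let $d := d_g(\Sh_{\pi_n},\Sigma_\circ)$. For some fixed $\delta' > 0$, strong g-convexity of $f_\circ$ and optimality of $\Sh_{\pi_n}$ give
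\[
 \delta'd^2 - \|G_\circ\|\,d \le f_\circ(\Sh_{\pi_n}) - f_\circ(\Sigma_\circ) \le 2q\sup_{[-M,M]}|a_n - a_\circ| = o(q).
\]
Hence $d = o_p(\sqrt q)$. By \eqref{eq:lip} with $\kappa = e^M$, we get $\ell(\Sh_{\pi_n}) = \ell(\Sigma_\circ) + o_p(1) \to_p R(\sigma_\circ)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:price}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:integral}]
Let $v := |\zeta|$. Then $|1 + ug| \le 1 - u + uv$ for $0 \le u \le 1$, and
\[
 \int_0^1\frac{u\,du}{(1-u+uv)^2} \ge \frac{1}{2v\max(1,v)} .
\]
For $v \ge 1$ this is obvious. For $v < 1$ it holds because $(1-u+uv)^{-2}$ is increasing in $u$ and has integral $1/v$. Now apply Lemma~\ref{lem:oracle}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:twopoint}]
Primes indicate evaluation at $x'$. Put $v := |\zeta|$. We may assume $v' > v$. By \eqref{eq:bulk},
\[
 \varphi(t) := \frac{\sqrt c\,t}{\omega - t}
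\]
is a unit vector in $L^2(H)$. By \eqref{eq:MP} its mean is $G := g/\sqrt c$. Its standard deviation is $s := (1 - |G|^2)^{1/2}$, and
\[
 \chi = \frac{cs^2}{v\max(1,v)} .
\]
Let $\mu := \int\varphi\varphi'\,dH$. By the Cauchy--Schwarz inequality, $|\mu| \le 1$ and
\[
 \mu = GG' + \xi \quad\text{with}\quad |\xi| \le ss' .
\]
Integrating the pointwise identity $\omega\varphi(\varphi' + \sqrt c) = \omega'\varphi'(\varphi + \sqrt c)$ gives $\omega(\mu + g) = \omega'(\mu + g')$. Since $\omega = x/\zeta$ and $x \ge x'$, it follows that
\begin{equation}
\label{eq:star}
 v'|\mu + g| \le v|\mu + g'| .
\end{equation}
We derive two bounds from this inequality. We shall also use
\begin{equation}
\label{eq:easy}
 v' - v \le |g - g'| \le 2\sqrt c, \qquad\text{and}\qquad \sqrt c\,s \le v\sqrt{2\chi} \quad\text{if } v \ge 1/2 .
\end{equation}

\medskip\noindent
\emph{First bound.}
Direct substitution shows that
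\[
 \mu + g = \mu\overline{\zeta'} + gs'^2 - \xi\overline{g'}, \qquad
 \mu + g' = \mu\overline{\zeta} + g's^2 - \xi\overline{g} .
\]
In each identity the last two terms together have modulus at most $\sqrt c(s+s')^2$. So \eqref{eq:star} implies $|\mu|(v'^2 - v^2) \le \sqrt c(s+s')^2(v + v')$. Also $|\mu| \ge |GG'| - ss' \ge 1 - (s+s')^2$. With \eqref{eq:easy} we get
\[
 v' - v \le |\mu|(v'-v) + 2\sqrt c\,(1 - |\mu|) \le 3\sqrt c\,(s+s')^2 \le 6\sqrt c\,(s^2 + s'^2).
\]
If $\chi \le 1$, then $\sqrt c\,s^2 \le 2v\sqrt\chi$. For $v \ge 1/2$ this follows from \eqref{eq:easy}. For $v < 1/2$ it follows from $\sqrt c \ge |g| > 1/2$ and $cs^2 = v\chi$. Thus
\begin{equation}
\label{eq:first}
 v' - v \le 12\bigl(v\sqrt\chi + v'\sqrt{\chi'}\bigr) \qquad\text{if } \chi,\chi' \le 1 .
\end{equation}

\medskip\noindent
\emph{Second bound.}
We show that for an absolute constant $C_1$,
\begin{equation}
\label{eq:second}
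 v' \le C_1v\bigl(1 + \sqrt\chi\bigr).
\end{equation}
We may assume $v' \ge 2v$. From \eqref{eq:star} and $|\mu + g'| \le |\mu + g| + v + v'$ we obtain $|\mu + g| \le v(v+v')/(v'-v) \le 3v$. As $\mu + g = G(G' + \sqrt c) + \xi$, this gives
\[
 |G|\,|G' + \sqrt c| \le 3v + ss' .
\]
We square this inequality and use $|G' + \sqrt c|^2 = v'^2 + (c-1)s'^2$ and $s^2 - (c-1)|G|^2 = 1 - |g|^2 \le 2v$. The result is
\begin{equation}
\label{eq:sq}
 |G|^2v'^2 \le 9v^2 + 6vss' + 2vs'^2 \le 9v^2 + 3vs^2 + 5vs'^2 .
\end{equation}
If $v \ge 1/2$ and $|G|^2 \ge 1/2$, then \eqref{eq:sq} gives $v'^2 \le 50v^2$. If $v \ge 1/2$ and $s^2 > 1/2$, then \eqref{eq:easy} gives $v' \le v + 4v\sqrt\chi$. Finally let $v < 1/2$. Then $1/2 \le |g| \le 3/2$ and $cs^2 = v\chi$. Hence
\[
 c = |g|^2 + cs^2 \le 9/4 + \chi, \qquad
 cs'^2 = cs^2 + |g|^2 - |g'|^2 \le v\chi + 3(v+v') \le v\chi + 5v' .
\]
Multiplying \eqref{eq:sq} by $c$ yields $v'^2/4 \le 21v^2(1+\chi) + 25vv'$. This proves \eqref{eq:second} in the last case.

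\medskip
If $\max(\chi,\chi') > 1$, the lemma follows from \eqref{eq:second} with $C = 2C_1$. Otherwise $v' \le 2C_1v$, and \eqref{eq:first} gives $v'/v \le 1 + 12\sqrt\chi + 24C_1\sqrt{\chi'}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:price}]
By Lemma~\ref{lem:opt}(a), $\Rg \ge R_*$, with equality if and only if $h$ agrees almost everywhere with a non-increasing function. Since $h$ is continuous on $\BB$, this is the criterion in (a). If $(x_1,x_2)$ is a bounded gap of the closure of $\BB$, then $\zeta(x_1) > \zeta(x_2) > 0$ by Lemma~\ref{lem:bulk}(b). By continuity, $|\zeta|$ is then not non-decreasing on $\BB$.

For (b) put $Y := 1 + C\sqrt\chi$ and
\[
 \varrho(x') := \inf\bigl\{|\zeta(x)|\,Y(x) : x \in \BB,\ x \ge x'\bigr\}.
\]
This function is non-decreasing, and $1/Y \le \varrho/|\zeta| \le Y$ by Lemma~\ref{lem:twopoint}. For $1/Y \le y \le Y$ we have $\Delta(y^2) \le \Delta(Y^2) \le 2(Y-1)^2$. Choosing $\phi = \varrho^2$ in Lemma~\ref{lem:opt}(a) and applying Lemma~\ref{lem:integral}, we obtain
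\[
 \Rg - R_* \le 2C^2\int_\BB\chi\,dF \le 4C^2R_* . \qedhere
\]
\end{proof}

\appendix

\section{Auxiliary Results on the Limiting Spectrum}
\label{sec:aux}

\begin{Lemma}
\label{lem:bulk}
\textbf{(a)} On $\BB$ we have $|g| \le \sqrt c$. The function $\sigma_*$ takes its values in the convex hull of the support of $H$. It is non-decreasing on $\BB$, and on $\{0\}\cup\BB$ if $c > 1$.

\noindent
\textbf{(b)} The function $\zeta$ is real and strictly decreasing on each interval outside the closure of $\BB$. At real points where $\zeta$ is real it is positive, with one exception: if $c > 1$, then $\zeta(0) = 0$ and $\zeta < 0$ on $(0,x_-]$.
\end{Lemma}

\begin{proof}[\bf Proof]
The bound on $|g|$ follows from \eqref{eq:MP}, \eqref{eq:bulk} and the Cauchy--Schwarz inequality. By \eqref{eq:bulk},
\[
 P_x(dt) := \frac{ct^2}{|\omega(x)-t|^2}\,H(dt)
\]
is a probability measure with $\int t^{-1}P_x(dt) = 1/\sigma_*(x)$. If $c > 1$, the same holds at $x = 0$ with $P_0(dt) := ct(t+\beta_0)^{-1}H(dt)$. This gives the range of $\sigma_*$.

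For $x > x'$ in $\BB$, equation \eqref{eq:MP} gives $x - x' = (\omega - \omega')(1 - \mu)$, where $\mu = c\int t^2(\omega-t)^{-1}(\omega'-t)^{-1}H(dt)$ satisfies $|\mu| \le 1$. Hence
\begin{equation}
\label{eq:re}
 \re(\omega - \omega') \ge (x-x')/2 .
\end{equation}
The density of $P_x - P_{x'}$ has the sign of $|\omega'-t|^2 - |\omega-t|^2$, which is increasing in $t$ by \eqref{eq:re}. The density of $P_x - P_0$ has the sign of $t(t+\beta_0) - |\omega-t|^2$, which is affine in $t$ and negative at $t = 0$. In both cases the sign can only change from negative to positive. So $P_x$ is the stochastically larger measure, and this proves the monotonicity in (a).

The first statement of (b) is clear from the definition of $g$. By (a), $|\zeta|^2 = x/\sigma_*$ is bounded away from zero on $\BB$, so $\omega$ is continuous on its closure. Suppose that $\zeta(x) < 0$ at a point $x > x_-$ of this closure. Since $\omega(x_-)$ is real, \eqref{eq:re} gives $\omega(x_-) < \omega(x) < 0$. By continuity both numbers solve $c\int t^2(\omega-t)^{-2}H(dt) = 1$. This is impossible, because the left side is strictly increasing in $\omega < 0$. So $\zeta$ is positive at all points of the closure beyond $x_-$ where it is real. By monotonicity and $\zeta(\infty) = 1$, it is then positive in the gaps and to the right of $\BB$. If $c < 1$, then $\zeta \ge \zeta(x_-) \ge 1 - \sqrt c$ on $(-\infty,x_-]$. If $c > 1$, then $\zeta(0) = 1 - cF(\BB) = 0$, and monotonicity gives the remaining signs.
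\end{proof}

\begin{Lemma}
\label{lem:oracle}
On $\BB$ let $\nu := (c - |g|^2)\int_0^1u\,|1+ug|^{-2}\,du$. Then $R_* \ge \int_\BB\nu\,dF$, with equality if $c < 1$.
\end{Lemma}

\begin{proof}[\bf Proof]
For $\beta > 0$ put
\[
 \gamma(\beta) := c\int\frac{t}{t+\beta}\,H(dt), \qquad J(\beta) := c\int\log(1+\beta/t)\,H(dt),
\]
so that $\beta J' = c - \gamma$. At a real point $z$ with $\omega(z) = -\beta < 0$, equation \eqref{eq:MP} says that $g = -\gamma$ and $z = \beta(\gamma-1)$.

\medskip\noindent
\emph{Step 1: The log-determinant.}
For $y > 0$ and $\beta = -\omega(-y)$ we have the well-known formula
\[
 c\int\log(x+y)\,F(dx) - c\int\log t\,H(dt) = J(\beta) - \gamma - (1-c)\log(1-\gamma).
\]
Indeed, with $y = \beta(1-\gamma)$, both sides have derivative $(c-\gamma)/y$ with respect to $y$, and their difference vanishes as $y \to \infty$. Now let $y \to 0$. Then $\beta \to 0$ if $c < 1$, and $\beta \to \beta_0$ if $c > 1$. By the definition of $\sigma_*$,
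\begin{equation}
\label{eq:logdet}
 cR_* + c\int_\BB\log|\zeta|^2\,dF = \begin{cases}
 -c - (1-c)\log(1-c) & \text{if } c < 1,\\
 J(\beta_0) - 1 - (c-1)\log(c-1) & \text{if } c > 1.
 \end{cases}
\end{equation}

\medskip\noindent
\emph{Step 2: A contour integral.}
On the upper half-plane, where $\im g < 0$, consider the analytic function $\Omega := (g - c/g)\log\zeta$ with the principal logarithm. It satisfies $\Omega(z) = -c + O(1/z)$ at infinity. By Lemma~\ref{lem:bulk} it extends continuously to $\R\setminus\{0\}$, with at most a logarithmic singularity at $0$. Since
\[
 \Omega = (g - \bar g)\log\zeta - (c - |g|^2)\int_0^1\frac{du}{1+ug},
\]
we have $\im\Omega = (\nu + \log|\zeta|^2)\im g$ on $\BB$. On the rest of the real line $\im\Omega = 0$, except that for $c > 1$ we have $\im\Omega = -\pi(c/\gamma - \gamma)$ on $(0,x_-]$. Cauchy's formula therefore gives, for $y > 0$,
\begin{equation}
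\label{eq:cauchy}
 \Omega(-y) + c = -c\int_\BB\frac{x\,(\nu + \log|\zeta|^2)}{x+y}\,F(dx) - 1_{[c>1]}\int_0^{x_-}\frac{c/\gamma - \gamma}{x+y}\,dx .
\end{equation}
If $c < 1$, then $\Omega(0) = (1-c)\log(1-c)$, and comparison with \eqref{eq:logdet} gives $R_* = \int_\BB\nu\,dF$.

\medskip\noindent
\emph{Step 3: The remainder for $c > 1$.}
As $x$ increases from $0$ to $x_-$, the number $\beta = -\omega(x)$ decreases from $\beta_0$ to some $\beta_1 > 0$, and $\gamma$ increases from $1$ to $\gamma_1 := \gamma(\beta_1)$. We have $\Omega(-y) = (c-1)\log(y/\beta_0) + o(1)$ as $y \to 0$, and
\[
 c/\gamma - \gamma = (c-1) - (\gamma-1)(1 + c/\gamma).
\]
Letting $y \to 0$ in \eqref{eq:cauchy} yields
\[
 c\int_\BB(\nu + \log|\zeta|^2)\,dF = -c - (c-1)\log\frac{x_-}{\beta_0} + \int_0^{x_-}(\gamma-1)\Bigl(1 + \frac c\gamma\Bigr)\frac{dx}{x} .
\]
We subtract this from \eqref{eq:logdet} and substitute
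\[
 x_- = \beta_1(\gamma_1-1), \qquad \frac{dx}{x} = \frac{d\beta}{\beta} + \frac{d\gamma}{\gamma-1}, \qquad
 J(\beta_0) = J(\beta_1) + \int_{\beta_1}^{\beta_0}(c-\gamma)\frac{d\beta}{\beta} .
\]
For $\mathcal R := cR_* - c\int_\BB\nu\,dF$ this gives
\begin{equation}
\label{eq:rem}
 \mathcal R = c - \gamma_1 - c\log\gamma_1 + (c-1)\log\frac{\gamma_1-1}{c-1} + J(\beta_1) + \int_{\beta_1}^{\beta_0}c\Bigl(1 - \frac1\gamma\Bigr)\frac{d\beta}{\beta} .
\end{equation}
We bound the last two terms from below.

By Jensen's inequality, $-\beta\gamma'(\beta) \le \gamma(1 - \gamma/c)$. So the integral in \eqref{eq:rem} is at least
\[
 \int_1^{\gamma_1}\frac{c^2(\gamma-1)}{\gamma^2(c-\gamma)}\,d\gamma = \frac{c}{\gamma_1} - c + (c-1)\log\gamma_1 + (c-1)\log\frac{c-1}{c-\gamma_1} .
\]

Next, $J(\beta_1) = -c\int\log X\,dH$, where $X := t/(t+\beta_1) \in (0,1)$. We know that $c\int X\,dH = \gamma_1$, and \eqref{eq:bulk} gives $c\int X^2\,dH = 1$ by continuity. In particular $\gamma_1^2 \le c$, so that
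\[
 Y := \frac{c-\gamma_1}{\gamma_1-1} \ge \gamma_1 > 1 .
\]
Consider the measure of total mass $c$ on $\{1/Y,1\}$ which gives mass $(\gamma_1-1)Y^2/(Y-1)$ to the point $1/Y$. Its first two moments are also $\gamma_1$ and $1$. The third derivative of $-\log$ is negative. Hence on $(0,1]$ the function $-\log$ lies above the quadratic polynomial which is tangent to it at $1/Y$ and meets it at $1$. Integrating this inequality gives
\[
 J(\beta_1) \ge \frac{(\gamma_1-1)Y^2}{Y-1}\log Y = \Bigl(c - 1 + \frac{\gamma_1-1}{Y-1}\Bigr)\log Y .
\]

Insert both bounds into \eqref{eq:rem}, and write $L(y) := \log(y)/(y-1)$. Then
\[
 \mathcal R \ge \frac{c}{\gamma_1} - \gamma_1 - \log\gamma_1 + (\gamma_1-1)L(Y)
 = (\gamma_1-1)\Bigl(\frac{Y-\gamma_1}{\gamma_1} - L(\gamma_1) + L(Y)\Bigr).
\]
The right side is nonnegative, because $|L'(y)| = \int_0^1u\,(1 + u(y-1))^{-2}du \le 1/y \le 1/\gamma_1$ for $y \ge \gamma_1$.
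\end{proof}

\end{document}
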